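# Robust Kalman Smoothing by Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Koehler, Moitra and Yau showed that a polynomial-time smoother can compete with an oracle that knows which measurements are corrupted, even if an adversary controls a random constant fraction of them. Their proof analyzes two successive sum-of-squares programs. We give a short proof without sum-of-squares. Our algorithm tracks the state by least absolute deviations with clipped updates, clips each measurement around its predicted value, and runs the ordinary Kalman smoother on the result. The guarantee is also stronger: the factor $\log\log T$ in the excess risk disappears.

## 1 Introduction

### 1.1 Background

We consider the standard model of linear quadratic estimation.

1. The matrices $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{m\times d}$ are known. The initial state $x_0^*\sim\mathcal N(0,R^2I)$ is hidden.
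2. Up to time $T-1$, the states and measurements satisfy
$$x_i^*=Ax_{i-1}^*+w_i^*,\qquad y_i^*=Bx_i^*+v_i^*,$$
where $w_i^*\sim\mathcal N(0,\sigma^2I)$ and $v_i^*\sim\mathcal N(0,\tau^2I)$. The initial state and all noise vectors are independent.

The Kalman smoother computes the posterior mean of the trajectory. Since it is linear, one bad measurement can move it arbitrarily far. Schick and Mitter [SM94] analyzed a robust filter for a known, vanishingly small contamination. Chen, Koehler, Moitra and Yau [CKMY22] handled adversarial contamination at a constant rate, including for marginally stable systems such as the random walk. We know of no other proof of their theorem.

*How much machinery does this theorem need?* We show that the triangle inequality, two standard concentration bounds and a moment estimate for a queue are enough.

### 1.2 Our Results

**The Corruption Model.** The model is that of [CKMY22]. Let $c_0,\dots,c_{T-1}$ be independent $\mathrm{Ber}(\eta)$ variables, independent of the system. If $c_i=0$, time $i$ is *clean* and we receive $y_i=y_i^*$. If $c_i=1$, an adversary chooses $y_i$. The adversary knows all of $x^*$, $y^*$ and $c$, including their future values. The algorithm sees only $y$ and the parameters of the model.

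**The Objective.** For a trajectory $x$, put
$$P(x)=\frac{\|x_0\|^2}{R^2}+\sum_{i=1}^{T-1}\frac{\|x_i-Ax_{i-1}\|^2}{\sigma^2},\qquad L(x)=\frac1T\Big(P(x)+\sum_{i:\,c_i=0}\frac{\|Bx_i-y_i\|^2}{\tau^2}\Big).$$
An oracle that knows $c$ can attain $\mathsf{OPT}=\min_xL(x)$. The *excess risk* of an estimate $\hat x$ is $L(\hat x)-\mathsf{OPT}$.

**Main Result.**

**Theorem 1.1** (Informal, see Theorem 4.1). *Let $\eta\le0.49$, and let the system be uniformly stable and completely observable. A polynomial-time algorithm achieves, with high probability,*
$$L(\hat x)-\mathsf{OPT}\le C\,\eta\log(1/\eta)\big(m+d\sigma^2/\tau^2\big)+o(1).$$
*Here $C$ is polynomial in $\log d$ and the system parameters, and the last term is $O(T^{-2/3})$.*

This is the main theorem of [CKMY22] without its factor $\log\log T$. Remark 4.2 compares the formal statements. We do not treat their separate theorem on online prediction.

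The original proof shows that two polynomial programs are feasible, and proves a contraction for each within the sum-of-squares system. Each contraction uses a case analysis over observable and unobservable subspaces. A confidence band then links the two programs, which work at different time scales. Our proof uses one time scale and has no feasibility argument, subspace decomposition or confidence band. It uses no result from [CKMY22].

### 1.3 Further Related Work

**Ideas from the Original Proof.** From [CKMY22] we take the division of time into windows, the use of matrix concentration within a window, and the averaging argument behind Fact 3.1. The reflection in Lemma 4.5 is a variant of their use of the symmetry of the Gaussian posterior. Their online algorithm, which builds on [SM94], also replaces outliers before applying a linear estimator.

**Clipping and Sums of Norms.** Both components of our tracker are classical. Bounded filter corrections go back at least to Masreliez and Martin [MM77]. We use the radial clipping of Ruckdeschel's rLS filter [Ruc10]; see [YB25] for a recent relative. Decoding by a sum of norms comes from error correction over the reals [CT05] and is common in secure state estimation [FTD14, KBBB19]. Penalizing the distance to the previous estimate is the arrival cost of moving horizon estimation [RRM03], which has outlier-resistant versions [Hu17, YHLY26]. To our knowledge, these works do not bound the excess risk in the present model.

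**Standard Devices.** The norm in Section 3.1 is that of Rota and Strang [RS60]. The queue in Section 4.5 is Lindley's recursion [Lin52], and bounding its second moment by the third moment of its input is classical [KW56]. Linearizing a power series by tensor powers is familiar from Krivine's proof of Grothendieck's inequality (see [Ver18, Section 3.7]).

**Roadmap.** Section 2 outlines the argument, Section 3 states the assumptions and tools, and Section 4 gives the whole proof.

## 2 Technical Overview

### 2.1 Control Theory Basics

**Observability.** Without noise, $s$ consecutive measurements determine the state in a well-conditioned way. Corruptions can destroy this property. If a direction decays quickly, only the first few measurements see it, and all of those may be corrupted.

**Stability.** The powers of $A$ are bounded, but need not tend to zero. Hence an error that is still large at the *end* of a window was large throughout the window, and many measurements saw it.

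### 2.2 Our Techniques

**It Suffices to Repair the Measurements.** Suppose we can compute a sequence $z$ that is close to $y^*$ whatever the adversary does. We show that the ordinary smoother applied to $z$ then has small excess risk. We obtain $z$ by clipping each measurement around a rough prediction. Almost all clean measurements are left unchanged, which is why the error is proportional to $\eta$.

**Contraction in One Window.** In each window we fit a noiseless trajectory by least absolute deviations, with a small norm penalty for leaving the current estimate. Since $\eta<1/2$, the clean terms outweigh the corrupted ones up to a small sampling error, and the penalty absorbs that error. The fit therefore halves any large error by the end of the window.

**Bad Windows Feed a Queue.** In a few windows the sampling error or the noise is too large. We clip the update of the state to limit the resulting damage. The tracking error is then dominated by a queue, to which bad windows add work and from which good windows remove it.

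## 3 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|z\|^2=\sum_i\|z_i\|^2$ for sequences, and $u_+=\max(u,0)$.

### 3.1 Generative Model

We use the model of Section 1 with the following assumptions.

**Assumption 1** (Complete observability). For some $s\in\mathbb N$ and $\kappa>0$, we have $\sum_{j<s}\|BA^jx\|^2\ge\kappa s\|x\|^2$ for all $x$.

**Assumption 2** (Uniform stability). For some $\rho\ge1$, we have $\|A^j\|\le\rho$ for all $j\ge0$.

Dividing $B$, $\tau$ and the measurements by $\|B\|$ leaves $L$ unchanged and replaces $\kappa$ by $\kappa/\|B\|^2$. So in the algorithm and all proofs **we assume $\|B\|=1$**. The two assumptions then give $\kappa\le\rho^2$.

The analysis measures errors in the norm $|x|=\sup_{j\ge0}\|A^jx\|$, which satisfies
$$\|x\|\le|x|\le\rho\|x\|,\qquad|Ax|\le|x|,\qquad\|BA^jx\|\le|x|.$$

**Fact 3.1.** *If $t$ is a multiple of $s$, then $\frac1t\sum_{j<t}\|BA^jh\|\ge\frac{\kappa}{\rho^2}|A^th|$ for all $h$.*

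*Proof.* For every $x$,
$$\kappa s|x|^2/\rho^2\le\sum_{j<s}\|BA^jx\|^2\le|x|\sum_{j<s}\|BA^jx\|.$$
So $\sum_{j<s}\|BA^jx\|\ge\kappa s|x|/\rho^2$. Sum this over $x=A^{ks}h$ for $0\le k<t/s$, and use $|A^{ks}h|\ge|A^th|$. ∎

The *Kalman smoother* on input $z$ is
$$\mathsf{KS}(z)=\arg\min_xJ_z(x),\qquad J_z(x)=P(x)+\sum_{i<T}\|Bx_i-z_i\|^2/\tau^2.$$
It is linear in $z$ and is computed by solving a positive definite linear system. Expanding the quadratic $J_z$ around its minimizer gives
$$J_z(x)=J_z(\mathsf{KS}(z))+J_0(x-\mathsf{KS}(z)).\tag{1}$$

### 3.2 Concentration Inequalities

**Lemma 3.2** (Matrix Hoeffding, [Tro12, Theorem 1.3]). *If $Y$ is a sum of $t$ independent, centered, symmetric $D\times D$ matrices of norm at most $1$, then $\Pr[\lambda_{\max}(Y)\ge u]\le De^{-u^2/(8t)}$ for $u\ge0$.*

**Lemma 3.3** (Gaussian concentration, see [BLM13, Theorem 5.6]). *If $g\sim\mathcal N(0,\Sigma)$ and $u\ge0$, then with probability at least $1-e^{-u}$ we have $\|g\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2u\|\Sigma\|}$, and hence $\|g\|^2\le4(\operatorname{tr}\Sigma+u\|\Sigma\|)$.*

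## 4 Achieving Excess Risk Independent of $T$

In this section we prove the following.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, $0<\eta<1/2$, $0<\delta<1$ and $T\ge1/\eta$. There is a polynomial-time algorithm whose output satisfies, with probability at least $1-\delta$,*
$$L(\hat x)-\mathsf{OPT}\le C\left[\eta\Big(m+\log\frac1\eta\Big)+\eta\Big(d+\log\frac1\eta\Big)\frac{\sigma^2}{\tau^2}+\frac{R^2d}{\tau^2}\,\eta^{1/3}T^{-2/3}\right],$$
*where $C=\mathrm{poly}\big(s,1/\kappa,\rho,\|B\|,\log d,\log(1/\delta),1/(1-2\eta)\big)$.*

**Remark 4.2** (Comparison). The formal main theorem of [CKMY22, Section 5] assumes $\eta\le0.49$ and a lower bound on $T$ stronger than $T\ge1/\eta$. Its bound is a polynomial in the same parameters, and in an upper observability constant $\alpha$, times
$$\eta\log(1/\eta)\big(m+d(\sigma^2/\tau^2)\log\log T\big)+\eta^{1/2}(R^2d/\tau^2)T^{-0.49}.$$
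Theorem 4.1 implies this bound. Indeed, $k+\log(1/\eta)\le3k\log(1/\eta)$ for $k\ge1$, and $\eta^{1/3}T^{-2/3}\le\eta^{1/2}T^{-1/2}$ when $\eta T\ge1$. When $\eta=0$, one outputs $\mathsf{KS}(y)$ and the excess risk is zero.

### 4.1 The Algorithm

Set
$$\varepsilon=\frac{(1-2\eta)\kappa}{16\rho^3}\le\frac1{16\rho},\qquad\mu=2\rho\varepsilon\le\frac18.$$
The window length $t$ is the least multiple of $s$ with $t\ge1280\,\varepsilon^{-4}\log(2d/\delta)$. Put
$$\beta=\varepsilon^4\eta\delta,\qquad\Lambda=\log\frac{t+1}\beta,\qquad M=(\eta T)^{1/3},$$
and define the scale $\Delta>0$ by
$$(\varepsilon\Delta)^2=\tau^2(m+\Lambda)+t\rho^2\sigma^2(d+\Lambda)+R^2\big(d+\log(1/\delta)\big)/M^2.\tag{2}$$
The first two terms cover the noise in one window. The third lets the tracker remove its initial error in about $M$ windows.

Let $\operatorname{clip}$ be the Euclidean projection onto the ball of radius $9\Delta$ about the origin. There are $n=\lceil T/t\rceil$ windows. Window $\ell$ consists of the times $\ell t+j<T$ with $0\le j<t$. The algorithm keeps an estimate $p_\ell$ of $x^*_{\ell t}$.

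> **Algorithm 1.** Set $p_0=0$. For $\ell=0,\dots,n-1$:
>
> 1. *Repair.* For each time $i=\ell t+j$ in window $\ell$, set
> $$z_i=BA^jp_\ell+\operatorname{clip}(y_i-BA^jp_\ell).$$
> 2. *Track.* If $\ell<n-1$, find $q_\ell$ that minimizes, to additive error $\mu\Delta$,
> $$F_\ell(q)=\frac1t\sum_{j<t}\|y_{\ell t+j}-BA^jq\|+\mu\|q-p_\ell\|.$$
> Set $p_{\ell+1}=A^tp_\ell+\operatorname{clip}\big(A^t(q_\ell-p_\ell)\big)$.
>
> Output $\hat x=\mathsf{KS}(z)$.

Each $F_\ell$ is convex and $(\rho+\mu)$-Lipschitz, and its minimizers lie within distance $F_\ell(p_\ell)/\mu$ of $p_\ell$. The ellipsoid method therefore finds $q_\ell$ in polynomial time, and the whole algorithm runs in polynomial time.

### 4.2 Most Windows Are Good

Call window $\ell$ *balanced* if
$$\frac2t\sum_{j<t}(c_{\ell t+j}-\eta)\|BA^jh\|\le\mu\|h\|\qquad\text{for all }h\in\mathbb R^d.\tag{3}$$
Its noise vectors are
$$g_{\ell,j}=y^*_{\ell t+j}-BA^jx^*_{\ell t}\quad(0\le j<t),\qquad\omega_\ell=x^*_{(\ell+1)t}-A^tx^*_{\ell t}.$$
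No update is made in the last window. We count it as balanced, and omit those of its noise vectors that involve times after $T-1$.

Let $\nu_\ell$ be the largest Euclidean norm of a noise vector of window $\ell$, divided by $2\varepsilon\Delta$. Then
$$\|g_{\ell,j}\|\le\mu\nu_\ell\Delta,\qquad|\omega_\ell|\le\mu\nu_\ell\Delta.\tag{4}$$
The window is *good* if it is balanced and $\nu_\ell\le1$. Its *cost* is
$$Z_\ell=\begin{cases}0&\text{if window $\ell$ is good,}\\ \max(1,\nu_\ell)/\varepsilon&\text{otherwise.}\end{cases}$$
The costs are functions of $(x^*,y^*,c)$, so the adversary cannot affect them. They are independent, because different windows involve disjoint sets of the variables $c_i,v_i^*,w_i^*$.

**Lemma 4.3.** *Each window is unbalanced with probability at most $\beta$.*

*Proof.* Index the times of the window by $j<t$. Let $G_j=BA^j/\rho$, so that $\|G_j\|\le1$. Condition (3) says that
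$$S:=\max_{\|h\|=1}\sum_{j<t}(c_j-\eta)\|G_jh\|\le\varepsilon t.$$
The binomial series gives weights $\pi_k\ge0$ with sum $1$ such that
$$\sqrt u=\sum_{k\ge1}\pi_k\big(1-(1-u)^k\big)\qquad(0\le u\le1).$$
Let $K=\lceil16/\varepsilon^2\rceil$. Taking $u=1/K$ shows that $\sum_{k>K}\pi_k\le2/\sqrt K\le\varepsilon/2$. Taking $u=\|G_jh\|^2$ for a unit vector $h$ shows that
$$\|G_jh\|=\sum_{k\ge1}\pi_k\langle h^{\otimes k},X_{jk}h^{\otimes k}\rangle,\qquad X_{jk}=I-(I-G_j^\top G_j)^{\otimes k}.$$
Hence $S\le\sum_k\pi_k\lambda_{\max}(Y_k)$, where $Y_k=\sum_j(c_j-\eta)X_{jk}$ is a matrix of dimension $d^k$.

Since $0\preceq X_{jk}\preceq I$, the terms with $k>K$ contribute at most $\varepsilon t/2$. Applying Lemma 3.2 with threshold $\varepsilon t/2$ to $Y_1,\dots,Y_K$ gives
$$\Pr[S>\varepsilon t]\le Kd^Ke^{-\varepsilon^2t/32}\le(2d)^{18/\varepsilon^2}e^{-\varepsilon^2t/32}.$$

Also $S\le\sum_jc_j$ and $\varepsilon t\ge1$. So $S>\varepsilon t$ requires two corruptions in the window, which has probability at most $(\eta t)^2$. The geometric mean of the two bounds is
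$$\eta t\,(2d)^{9/\varepsilon^2}e^{-\varepsilon^2t/64}\le\frac{128\eta}{\varepsilon^2}(2d)^{9/\varepsilon^2}e^{-\varepsilon^2t/128}\le\frac{128}{\varepsilon^2}\,2^{-1/\varepsilon^2}\eta\delta\le\beta.$$
These three steps use $u\le e^u$, the choice of $t$, and $\varepsilon\le1/16$, respectively. ∎

**Lemma 4.4.** *For every window, $\mathbb E Z_\ell^3\le\eta\delta$.*

*Proof.* Unrolling the dynamics gives
$$g_{\ell,j}=v^*_{\ell t+j}+\sum_{k=1}^jBA^{j-k}w^*_{\ell t+k},\qquad\omega_\ell=\sum_{k=1}^tA^{t-k}w^*_{\ell t+k}.$$
Each of these is a centered Gaussian whose covariance has trace at most $\tau^2m+t\rho^2\sigma^2d$ and norm at most $\tau^2+t\rho^2\sigma^2$. By Lemma 3.3, (2) and $\Lambda\ge3$, for every $u\ge1$,
$$\Pr[\nu_\ell>u]\le(t+1)e^{-u^2\Lambda}=\beta e^{-(u^2-1)\Lambda}\le\beta u^{-6}.$$
Integrating gives $\mathbb E[\nu_\ell^3\mathbf 1_{\nu_\ell>1}]\le2\beta$. With Lemma 4.3, we get $\mathbb EZ_\ell^3\le(\beta+2\beta)/\varepsilon^3\le\eta\delta$. ∎

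### 4.3 Outer Argument

We now reduce the theorem to a bound on the error of the repaired sequence $z=z(y)$.

**Lemma 4.5.** *Let $\mathcal E$ be a set of triples $(x^*,y^*,c)$ of probability at least $1-\delta'$. Suppose that $\|z(y)-y^*\|\le r$ for every triple in $\mathcal E$ and every $y$ that agrees with $y^*$ at the clean times. Then, with probability at least $1-2\delta'$,*
$$L(\mathsf{KS}(z))-\mathsf{OPT}\le\frac{r^2}{\tau^2T}.$$

*Proof.* Let $\bar x$ minimize $L$. Put $\bar y_i=y_i^*$ at clean times and $\bar y_i=B\bar x_i$ at corrupted times.

Condition on $c$ and on the clean measurements. The density of $x^*$ is then proportional to $e^{-TL(x)/2}$, and the noise $v_i^*$ at corrupted times is still independent and centered. So $(x^*,y^*)$ is conditionally Gaussian with mean $(\bar x,\bar y)$. It follows that the reflected triple
$$(x',y',c)=(2\bar x-x^*,\ 2\bar y-y^*,\ c)$$
has the same law as $(x^*,y^*,c)$. With probability at least $1-2\delta'$, both triples lie in $\mathcal E$. The input $y$ agrees with both $y^*$ and $y'$ at the clean times, so $z$ is then within $r$ of both. Their midpoint is $\bar y$, and so $\|z-\bar y\|\le r$.

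The rest is deterministic. We have $TL\le J_{\bar y}$ everywhere, with equality at $\bar x$. Hence $\bar x=\mathsf{KS}(\bar y)$. For $\hat x=\mathsf{KS}(z)$, identity (1) and linearity give
$$T\big(L(\hat x)-\mathsf{OPT}\big)\le J_{\bar y}(\hat x)-J_{\bar y}(\bar x)=J_0\big(\mathsf{KS}(z-\bar y)\big)\le J_{z-\bar y}(0)=\frac{\|z-\bar y\|^2}{\tau^2}.$$
The last inequality is (1) with input $z-\bar y$ and $x=0$. ∎

### 4.4 Decay of the Tracking Error

Let $e_\ell=p_\ell-x^*_{\ell t}$. The next lemma is deterministic and holds for every choice of the corrupted values.

**Lemma 4.6.** *For $\ell<n-1$,*
$$|e_{\ell+1}|\le\max(|e_\ell|,6\Delta)+(Z_\ell-2)\Delta.$$

*Proof.* Drop the subscript $\ell$ and index the times of the window by $j<t$. Put
$$x=x^*_{\ell t},\qquad h=q-x,\qquad N=\max(|e|,6\Delta).$$

If the window is not good, then clipping and (4) give
$$|e_{\ell+1}|\le|A^te|+9\rho\Delta+|\omega|\le N+(9\rho+\nu)\Delta.$$
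This suffices, since $9\rho+\nu+2\le12\rho\max(1,\nu)\le Z$.

Suppose now that the window is good. By the triangle inequality,
$$\|y_j-BA^jq\|-\|y_j-BA^jx\|\ge\begin{cases}\|BA^jh\|-2\|g_j\|&\text{if }c_j=0,\\-\|BA^jh\|&\text{if }c_j=1.\end{cases}$$
Likewise $\|q-p\|-\|x-p\|\ge\|h\|-2\|e\|$. Since $\|g_j\|\le\mu\Delta$, we obtain
$$\begin{aligned}\mu\Delta\ge F(q)-F(x)&\ge\frac1t\sum_{j<t}(1-2c_j)\|BA^jh\|+\mu\|h\|-2\mu N-2\mu\Delta\\&\ge\frac{1-2\eta}t\sum_{j<t}\|BA^jh\|-2\mu N-2\mu\Delta\\&\ge8\mu|A^th|-2\mu N-2\mu\Delta.\end{aligned}$$
The second line uses (3). The third uses Fact 3.1 and $(1-2\eta)\kappa/\rho^2=8\mu$. Therefore
$$|A^th|\le N/4+3\Delta/8\le N/2.$$

In particular, $\|A^t(q-p)\|\le|A^th|+|A^te|\le3N/2$. So clipping multiplies $A^t(q-p)$ by a factor $\theta\in[6\Delta/N,1]$, and
$$e_{\ell+1}=(1-\theta)A^te+\theta A^th-\omega.$$
Hence $|e_{\ell+1}|\le N-\theta N/2+\Delta\le N-2\Delta$. ∎

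### 4.5 Error on First Iterates in Each Window

Define a queue by $Q_0=0$ and $Q_{\ell+1}=(Q_\ell+Z_\ell-1)_+$.

**Lemma 4.7.** *If $|x_0^*|\le M\Delta$, then for all $\ell<n$,*
$$|e_\ell|\le\big(6+(M-\ell)_++Q_\ell\big)\Delta.$$
*Moreover, $\sum_{\ell<n}\mathbb EQ_\ell^2\le n\eta\delta$.*

*Proof.* The first claim holds for $\ell=0$ because $e_0=-x_0^*$. If it holds for $\ell$, then Lemma 4.6 gives
$$|e_{\ell+1}|/\Delta\le6+\big((M-\ell)_+-1\big)+(Q_\ell+Z_\ell-1),$$
which implies the claim for $\ell+1$.

For the second claim, let $\Phi(u)=u^3+3u^2+3u$. For $u\ge0$ we have $\Phi((u-1)_+)=(u^3-1)_+\le u^3$. Since $Z_\ell$ is either $0$ or at least $1$, Lemma 4.4 bounds each of its first three moments by $\eta\delta\le1/2$. As $Z_\ell$ is independent of $Q_\ell$,
$$\begin{aligned}\mathbb E\Phi(Q_{\ell+1})\le\mathbb E(Q_\ell+Z_\ell)^3&\le\mathbb E[Q_\ell^3+2Q_\ell^2+2Q_\ell]+\eta\delta\\&\le\mathbb E\Phi(Q_\ell)-\mathbb EQ_\ell^2+\eta\delta.\end{aligned}$$
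Sum over $\ell<n$, and use $\Phi(Q_0)=0\le\Phi(Q_n)$. ∎

### 4.6 Putting Everything Together

*Proof of Theorem 4.1.* Let $\mathcal E$ be the set of triples $(x^*,y^*,c)$ for which
$$|x_0^*|\le M\Delta,\qquad\sum_{i<T}c_i\le2\eta T+\log\frac1\delta,\qquad\sum_{\ell<n}(Q_\ell^2+Z_\ell^2)\le2\eta T.$$
Each condition fails with probability at most $\delta$:

- For the first, Lemma 3.3 and (2) give $\|x_0^*\|\le2\varepsilon M\Delta$ with probability at least $1-\delta$, and $2\varepsilon\rho\le1$.
- For the second, apply Markov's inequality with $\mathbb Ee^{\sum_ic_i}=(1+(e-1)\eta)^T\le e^{2\eta T}$.
- For the third, apply Markov's inequality. The sum has mean at most $2n\eta\delta\le2\eta T\delta$ by Lemmas 4.4 and 4.7.

Fix a triple in $\mathcal E$ and any corrupted values. Put $D_\ell=(M-\ell)_++Q_\ell+Z_\ell$. At time $i=\ell t+j$, Lemma 4.7, (4) and $\nu_\ell\le1+Z_\ell$ bound the prediction error:
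$$\|y_i^*-BA^jp_\ell\|\le|e_\ell|+\|g_{\ell,j}\|\le(7+D_\ell)\Delta.$$
The point $z_i$ always lies in the ball of radius $9\Delta$ about $BA^jp_\ell$. At a clean time it is the point of that ball nearest to $y_i^*$. Therefore
$$\|z_i-y_i^*\|\le(16c_i+D_\ell)\Delta.$$

Since $M\ge1$, we have $\sum_\ell(M-\ell)_+^2\le\lceil M\rceil M^2\le2\eta T$. Squaring the last display and summing over $i$ gives
$$\|z-y^*\|^2\le4\Delta^2\Big(256\sum_{i<T}c_i+t\sum_{\ell<n}\big[(M-\ell)_+^2+Q_\ell^2+Z_\ell^2\big]\Big)\le20\,t\eta T\Delta^2.$$
The last step uses $\eta T\ge1$ and $t\ge256(2+\log(1/\delta))$.

By Lemma 4.5, with probability at least $1-6\delta$ the excess risk is at most
$$\frac{20\,t\eta\Delta^2}{\tau^2}=\frac{20t}{\varepsilon^2}\left[\eta(m+\Lambda)+t\rho^2\eta(d+\Lambda)\frac{\sigma^2}{\tau^2}+\frac{R^2(d+\log(1/\delta))}{\tau^2}\,\eta^{1/3}T^{-2/3}\right].$$
The quantities $1/\varepsilon$, $t$ and $\Lambda-\log(1/\eta)$ are all bounded by a polynomial of the form allowed for $C$. Replacing $\delta$ by $\delta/6$ and undoing the normalization $\|B\|=1$ completes the proof. ∎
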